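\documentclass[a4paper,11pt]{article}
\usepackage[margin=22mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\rank}{rank}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Ind}{\mathrm{Ind}}
\newcommand{\Al}{\mathrm{Al}}

\begin{document}
\title{Three Messages Decide Whether Private Information Retrieval\\ with Adversarial Servers Achieves Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In private information retrieval (PIR), a user fetches one of $M$ replicated messages without disclosing which one.
The known necessary and sufficient conditions for achieving capacity involve all $M$ messages at once.
This paper shows that three messages at a time are enough.
Take any single-round, zero-error PIR scheme, linear or not, that tolerates colluding, unresponsive or Byzantine servers, and measure download by entropy.
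We prove that it achieves capacity if and only if every three-message scheme obtained by fixing the other messages does.
Without adversarial servers, we prove the same for decomposable schemes, which include the linear ones.
For linear schemes, the $\binom{M-1}{2}$ triples through one message suffice, and their total excess download bounds that of the whole scheme up to a factor independent of $M$.
Two constructions show the limits of these conditions.
A scheme can achieve capacity on every pair of messages and have rate $\Theta(1/M)$, and a family of triples that certifies capacity needs at least $M(M-2)/3$ members.
\end{abstract}

\section{Introduction}
Private information retrieval (PIR) lets a user read one of $M$ messages from replicated servers while hiding its index.
The best possible ratio of message length to download is called the capacity.
It is known for honest servers \cite{SJ17}, for colluding and unresponsive servers \cite{SJ18}, and for Byzantine servers \cite{BU19}.

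A finer problem is to describe the schemes that attain it.
Miki and Matsushima \cite{MM} treat this problem for linear schemes with adversarial servers, through rank conditions on the query matrix.
One of their conditions ranges over all $2^{M-1}$ sets of messages containing the desired one. The other concerns the $M-1$ undesired messages jointly.
The characterization of Dornadula et al.\ \cite{DPKP} covers the wider class of decomposable schemes and uses fewer conditions, but these still involve the whole database.

We ask how many messages such a condition has to involve.
Fixing the values of some messages turns a PIR scheme into a scheme for the remaining ones.
Call a set of messages \emph{tight} if the schemes obtained for it in this way achieve capacity.
Sun and Jafar observed that every set is tight in their schemes \cite{SJ18}.
We study the opposite direction, from small sets to the whole database.
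Throughout, schemes are single-round, the full scheme is assumed private and correct with zero error, and download is measured by entropy.
The results are as follows.

\begin{enumerate}
\item \emph{Three messages suffice} (Theorem~\ref{thm:three}).
With adversarial servers, an arbitrary scheme achieves capacity if and only if all triples are tight.
Without adversarial servers, this holds for decomposable schemes.
\item \emph{For linear schemes the criterion is stable} (Theorem~\ref{thm:stable}).
The excess download is at most $S^5$ times the total excess of the triples through one fixed message, where $S$ is the number of correct responses that suffice for decoding.
\item \emph{Two messages do not suffice} (Theorem~\ref{thm:pairs}).
We determine exactly the worst rate of a scheme whose pairs are all tight. For fixed server parameters it is $\Theta(1/M)$.
\item \emph{Quadratically many triples are needed} (Theorem~\ref{thm:parts}, Corollary~\ref{cor:lower}).
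For every partition of the messages into three nonempty parts, there is a linear scheme whose tight sets are exactly those that miss a part.
So the number of triples in item 2 is optimal within a factor $3/2$.
\end{enumerate}

Sections~\ref{sec:notation} and~\ref{sec:problem} fix the notation and the model, and Section~\ref{sec:related} reviews the earlier conditions and schemes.
Section~\ref{sec:conditions} proves the three-message conditions, and Section~\ref{sec:limits} gives the constructions.
Section~\ref{sec:confirmation} tests the conditions on concrete schemes.

\section{Notation}\label{sec:notation}
We write $[i:j]=\{i,\dots,j\}$, and $X_{\mathcal A}=(X_j)_{j\in\mathcal A}$.
For $I\subseteq[1:M]$, we put $\bar I=[1:M]\setminus I$, $I+m=I\cup\{m\}$ and $I-m=I\setminus\{m\}$.
A \emph{database} is a value $w=(w_1,\dots,w_M)$ of all the messages.
An \emph{$I$-slice} is the set of databases with a prescribed value of $w_{\bar I}$, equipped with the uniform distribution.
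The symbols $\kappa$ and $\cT$ always denote sets of $S$ and $T$ servers, respectively.
For a query matrix $Q$, the submatrix $Q_{\mathcal A}[I]$ has the rows of the servers in $\mathcal A$ and the columns of the messages in $I$.

\section{Problem Statement}\label{sec:problem}
Let $M\ge3$, $1\le T<S$ and $\rho=T/S$.
There are $N=S+\mu$ servers, where $\mu=U+2B$.
Up to $T$ of them collude, up to $U$ stay silent, and up to $B$ answer arbitrarily.
We call the servers \emph{adversarial} if $T\ge2$ or $\mu\ge1$.
This covers the three scenarios of \cite{MM} and their combinations.

Every server stores $W_1,\dots,W_M$, which are independent and uniform on a finite alphabet, with entropy $L_w>0$ each.
To retrieve $W_m$, the user draws $Q^{(m)}=(Q_1^{(m)},\dots,Q_N^{(m)})$ from a finite set, independently of the messages.
A realization of positive probability is called an \emph{$m$-query}.
The prescribed response $X_j$ of server $j$ is an arbitrary deterministic function of its own query and the database.
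Once a query is fixed, we regard $X_j$ as a function of the database.
A \emph{scheme} must satisfy
\begin{align*}
&[\text{Correctness}] && X_\kappa \text{ determines } W_m, \text{ for every } m\text{-query and every }\kappa;\\
&[\text{Privacy}] && \text{the law of } Q^{(m)}_{\cT} \text{ does not depend on } m, \text{ for every }\cT.
\end{align*}
Correctness says that databases with different $w_m$ give response vectors at Hamming distance greater than $U+2B$.
This is equivalent to zero-error decoding with $U$ erasures and $B$ errors.
By privacy, the $\cT$-components of an $m$-query can be completed to a $k$-query for any $k$.

A scheme is \emph{linear} if $W_k\in\mathbb F^{L_w}$ and $X_j=\sum_kQ_j[k]W_k$ over a finite field $\mathbb F$. Entropies are then taken to base $|\mathbb F|$ and equal ranks.
A scheme is \emph{decomposable} \cite{TSC} if, for each query, $X_j=\sum_k\varphi_{j,k}(W_k)$ for arbitrary maps $\varphi_{j,k}$ into a finite abelian group.

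For $I\subseteq[1:M]$, define
\begin{equation}
h_t^{(m)}(I)=\binom Nt^{-1}\sum_{|\mathcal A|=t}H\bigl(X_{\mathcal A}\mid Q^{(m)},W_{\bar I}\bigr).
\end{equation}
For $t\le T$ this does not depend on $m$, and we omit the superscript.
The average download from $S$ servers, when only the messages in $I$ vary, is $D(I)=Sh_1(I)$.
For a linear scheme it counts the symbols sent after each server deletes its redundant rows.
The rate, with the download averaged over the choice of the $U$ silent servers, and the capacity \cite{SJ18,BU19} are
\begin{equation}
[\text{Capacity}]\qquad \mathcal R=\frac{S}{S+2B}\cdot\frac{L_w}{D([1:M])}\le\frac{S}{S+2B}\cdot\frac{1-\rho}{1-\rho^M}.
\end{equation}
The converse applies to each set of $S$ servers separately. Hence the same schemes achieve capacity if the worst set of silent servers is used instead of the average.

The \emph{gap} of $I$ is the excess download
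\begin{equation}
\Delta(I)=D(I)-L_w\frac{1-\rho^{|I|}}{1-\rho},
\end{equation}
and $I$ is \emph{tight} if $\Delta(I)=0$.
On each $I$-slice the scheme is a scheme for $|I|$ messages, and $\Delta(I)$ is the average of their nonnegative gaps.
Thus $I$ is tight exactly when all of them achieve the capacity for $|I|$ messages.

\section{Related Work}\label{sec:related}
\subsection{Conditions for Achieving Capacity}
For linear schemes, the conditions of \cite[Theorems 3 and 5]{MM}, which build on \cite{MMM}, concern the following equalities for an $m$-query:
\begin{align}
\rank Q_\kappa[I]&=\sum_{j\in\kappa}\rank Q_j[I]\qquad\text{for all } I\ni m,\label{eq:old1}\\
\rank Q_{[1:N]}[J]&=\rank Q_{\cT}[J]\qquad\text{for } J=[1:M]-m.\label{eq:old2}
\end{align}
In \cite{MM}, the right side of \eqref{eq:old2} is maximized over $\cT$.
The equality must be required for every $\cT$, as in the proof given there.
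Otherwise, for $\mu=0$, downloading the whole database from one server would pass both tests.

Tian, Sun and Chen \cite{TSC} derived necessary conditions for decomposable schemes with $T=1$ and $\mu=0$.
Dornadula et al.\ \cite[Theorem 1]{DPKP} gave necessary and sufficient conditions for decomposable schemes under any collusion pattern, with $\mu=0$.
Apart from uniformity of the responses, theirs are the analogues of \eqref{eq:old1} for $I=\{m\}$ and $I=[1:M]$, and of \eqref{eq:old2} for every colluding set.

These works examine when the converse bound holds with equality.
Our Lemma~\ref{lem:gap} is a quantitative form of that analysis.
The new step is to deduce the equalities for large sets of messages from those for triples.

\subsection{Schemes Built from Sums}
In the schemes of Sun and Jafar \cite{SJ17,SJ18}, each server returns a prescribed number of sums over each set of messages, and random invertible matrices hide the desired index.
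Section~\ref{sec:limits} uses both ideas, with different numbers of sums.
The pattern in Theorem~\ref{thm:pairs}, single symbols together with sums over all messages, is known from multi-message PIR \cite{BU18}; see \cite{SZ} for multi-message PIR with adversarial servers.
What we show about this pattern is that it is the worst among schemes with tight pairs.

\section{Three-Message Conditions for Capacity}\label{sec:conditions}
\subsection{Independence and Alignment}
For $m\in I$ and $m\notin J$, consider two properties.
\begin{itemize}
\item $\Ind(m,I)$: for every $m$-query and every $\kappa$, the responses $X_j$, $j\in\kappa$, are mutually independent on every $I$-slice.
\item $\Al(m,J)$: for every $m$-query and every $\cT$, $X_{\cT}$ determines $X_{[1:N]}$ on every $J$-slice.
\end{itemize}
For linear schemes these are the equalities in \eqref{eq:old1} and \eqref{eq:old2} for the given sets.
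Define the nonnegative quantities
\[
\tau_m(I)=Sh_1(I)-h_S^{(m)}(I),\qquad \alpha_m(J)=h_S^{(m)}(J)-h_T(J),\qquad \sigma(J)=Th_1(J)-h_T(J).
\]
Then $\tau_m(I)=0$ if and only if $\Ind(m,I)$ holds.
The number $\alpha_m(J)$ is the average of $H(X_\kappa\mid X_{\cT},Q^{(m)},W_{\bar J})$ over $\cT\subset\kappa$.
So it is nondecreasing in $J$, and it vanishes if and only if $\Al(m,J)$ holds.

\begin{lemma}[Decomposition of the Gap]\label{lem:gap}
Let $m\notin J$, $I=J+m$ and $c=S(S-1)/(S-T)$. Then
\begin{align}
\Delta(I)&=\tau_m(I)+\alpha_m(J)+\rho\Delta(J)-\sigma(J),\label{eq:id}\\
\sigma(J)&\le\tfrac{T-1}{S-1}\,\tau_k(J)\le\rho\,\tau_k(J)\qquad(k\in J),\label{eq:sig}\\
\Delta(I)&\ge\tau_m(I)+\alpha_m(J)+\Delta(J)/c\ge0.\label{eq:low}
\end{align}
Consequently:
\begin{enumerate}
\item[(a)] If $I$ is tight, so are its subsets, and $\Ind(m,I)$ and $\Al(m,I-m)$ hold for all $m\in I$.
\item[(b)] On a slice of a tight set, any $T$ responses are mutually independent, whichever message is desired.
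\item[(c)] If $J$ is tight and $\Ind(m,J+m)$ and $\Al(m,J)$ hold, then $J+m$ is tight.
\end{enumerate}
\end{lemma}
\begin{proof}
Correctness gives $h_S^{(m)}(I)=L_w+h_S^{(m)}(J)$.
Hence $D(I)=\tau_m(I)+L_w+\alpha_m(J)+h_T(J)$.
Substituting $h_T(J)=\rho D(J)-\sigma(J)$ gives \eqref{eq:id}.

Since conditioning reduces entropy, $h_t^{(k)}(J)$ is concave in $t$ \cite{Han}.
So $t\mapsto th_1(J)-h_t^{(k)}(J)$ is convex and vanishes at $t=1$. Comparing $t=T$ with $t=S$ gives \eqref{eq:sig}.

We prove \eqref{eq:low} by induction on $|J|$. For $J=\emptyset$ it is \eqref{eq:id}.
Otherwise $0\le\tau_k(J)\le\Delta(J)$ for $k\in J$ by induction, so
\[
\rho\Delta(J)-\sigma(J)\ge\Bigl(\frac TS-\frac{T-1}{S-1}\Bigr)\Delta(J)=\Delta(J)/c.
\]
Now (a) follows from \eqref{eq:low}. For a tight set $J$ we have $\sigma(J)=0$ by \eqref{eq:sig}, which is (b). Then (c) follows from \eqref{eq:id}.
\end{proof}

\subsection{Conditions for Alignment}
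Alignment extends from small sets because databases with equal responses are linked by small changes.

\begin{lemma}[Changes of Two Messages]\label{lem:path}
Let $J$ be tight.
\begin{enumerate}
\item[(a)] Fix a query and a set $\cT$. Let $w,w'$ lie in one $J$-slice and satisfy $X_{\cT}(w)=X_{\cT}(w')$.
Then they are joined by a path in that slice along which $X_{\cT}$ is constant and each step changes at most two messages.
\item[(b)] If $|J|\ge2$, $m\notin J$, and $\{m,k,l\}$ is tight for all distinct $k,l\in J$, then $\Al(m,J)$ holds.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We use induction on $|J|$, the case $|J|\le2$ being trivial.
Choose distinct $i,k,l\in J$, and complete the $\cT$-components of the query to an $i$-query.
Choose $\kappa\supset\cT$, and put $Y=X_{\cT}$ and $Z=X_{\kappa\setminus\cT}$.
Let $u$ be a point of the slice with $u_k=w_k$ and $u_l=w'_l$.

The points $w$ and $u$ lie in one $(J-k)$-slice, on which $Y$ and $Z$ are independent by $\Ind(i,J-k)$.
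That slice therefore contains a point $v$ with $Y(v)=Y(w)$ and $Z(v)=Z(u)$.
In the same way, the $(J-l)$-slice through $w'$ contains a point $v'$ with $Y(v')=Y(w')$ and $Z(v')=Z(u)$.
Thus $X_\kappa(v)=X_\kappa(v')$, and correctness gives $v_i=v'_i$.

The pairs $(w,v)$, $(v,v')$ and $(v',w')$ lie in slices of the tight sets $J-k$, $J-i$ and $J-l$, and all four points have the same value of $Y$.
The induction hypothesis joins each pair.

(b) Apply (a) to an $m$-query.
Each step stays in a $\{k,l\}$-slice with $k,l\in J$ and preserves $X_{\cT}$.
By $\Al(m,\{k,l\})$, it preserves $X_{[1:N]}$.
\end{proof}

\subsection{Conditions for Independence}
Independence on all smaller slices does not by itself give independence.
For example, the AND and the OR of several uniform bits are dependent, although one of them becomes constant as soon as any bit is fixed.
We therefore carry a stronger property through the induction.

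Fix an $I$-slice and distinct $k,l\in I$. For a function $Y$ on the slice, define
\begin{equation}\label{eq:nu}
\nu_Y(x,y)=\sum_{a}\frac{\Pr\{Y=a\mid W_k=x\}\,\Pr\{Y=a\mid W_l=y\}}{\Pr\{Y=a\}},
\end{equation}
where $a$ ranges over the values of $Y$.
This function depends only on the partition of the slice induced by $Y$, and its average over $(x,y)$ is $1$.
It is \emph{strictly positive}, because the slice contains a database with $w_k=x$ and $w_l=y$.

Part (b) of the next lemma combines the conditionally independent copy of Zhang and Yeung \cite{ZY} with an identity of Studen\'y \cite{Stu}.

\begin{lemma}[Properties of $\nu$]\label{lem:nu}
Let $Y=(Y_1,\dots,Y_t)$. Suppose that the $Y_i$ are mutually independent given $W_k$, and also given $W_l$.
\begin{enumerate}
\item[(a)] If the $Y_i$ are mutually independent, then $\nu_Y=\prod_i\nu_{Y_i}$. If moreover $t\ge2$ and all $\nu_{Y_i}$ coincide, then they are identically $1$.
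\item[(b)] If $\nu_Y\equiv1$, then the $Y_i$ are mutually independent and $\nu_{Y_i}\equiv1$ for every $i$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) All three probabilities in \eqref{eq:nu} factor, which gives the product formula.
If $\nu_{Y_1}=\nu_{Y_2}=\nu$, then $\nu^2=\nu_{(Y_1,Y_2)}$. So $\nu$ and $\nu^2$ both have average $1$, and $\nu\equiv1$.

(b) Draw $Y$. Given $Y$, draw $V$ and $V'$ independently from the conditional laws of $W_k$ and $W_l$.
The joint law of $(V,V')$ has density $\nu_Y$ with respect to the uniform law, so $V$ and $V'$ are independent.
Let $Z$ collect all components of $Y$ except $Y_i$. Expanding into entropies verifies
\begin{align*}
&I(V;V')+I(V;V'\mid Y_i,Z)+I(Y_i;Z\mid V)+I(Y_i;Z\mid V')\\
&\qquad=I(Y_i;Z)+I(Y_i;Z\mid V,V')+I(V;V'\mid Y_i)+I(V;V'\mid Z).
\end{align*}
The first two terms on the left vanish by the above.
The other two vanish because $(Y,V)$ and $(Y,V')$ have the laws of $(Y,W_k)$ and $(Y,W_l)$.
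Hence every term on the right vanishes.
From $I(Y_i;Z)=0$ for all $i$ we obtain mutual independence.
From $I(V;V'\mid Y_i)=0$, the density of $(V,V')$ also equals $\nu_{Y_i}$, so $\nu_{Y_i}\equiv1$.
\end{proof}

Call $I$ \emph{flat} if $\nu_{X_j}\equiv1$ for all distinct $k,l\in I$, every $I$-slice, every server $j$, and every query that $j$ can receive.
By privacy, for a given pair $k,l$ it suffices to check the components of the $m$-queries for one index $m$ of our choice.

\begin{lemma}[Extension by One Message]\label{lem:step}
Let $|I|\ge3$. Suppose that, for every $m\in I$, the set $I-m$ is tight and flat and $\Al(m,I-m)$ holds.
Then $I$ is tight and flat.
\end{lemma}
\begin{proof}
Let $k,l\in I$ be distinct, and choose a third index $m\in I$.
Fix an $m$-query, an $I$-slice, and sets $\cT\subset\kappa$.
By correctness and $\Al(m,I-m)$, the functions $X_\kappa$ and $(W_m,X_{\cT})$ induce the same partition of the slice.
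The message $W_m$ is independent of $W_k$ and of $W_l$.
So \eqref{eq:nu} shows that $\nu_{X_\kappa}$ is the average, over the values of $W_m$, of the functions $\nu_{X_{\cT}}$ computed on the corresponding $(I-m)$-slices.

On such a slice, the responses in $\cT$ are mutually independent, and they remain so given $W_k$ or given $W_l$.
This is Lemma~\ref{lem:gap}(b) for the tight sets $I-m$, $I-m-k$ and $I-m-l$.
By Lemma~\ref{lem:nu}(a) and flatness, each of these functions $\nu_{X_{\cT}}$ is identically $1$. Thus $\nu_{X_\kappa}\equiv1$.

Since $I-k$ and $I-l$ are tight, $\Ind(m,I-k)$ and $\Ind(m,I-l)$ hold, so Lemma~\ref{lem:nu}(b) applies to $X_\kappa$.
It gives $\Ind(m,I)$ and $\nu_{X_j}\equiv1$ for all $j$.
Hence $I$ is flat, and it is tight by Lemma~\ref{lem:gap}(c).
\end{proof}

The adversarial servers are used only to start the induction.

\begin{lemma}[Flatness of Triples]\label{lem:base}
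If $T\ge2$ or $\mu\ge1$, then every tight triple is flat.
\end{lemma}
\begin{proof}
Let $I=\{m,k,l\}$ be tight, with its elements named in any order, and fix an $m$-query.

Suppose that $\mu\ge1$, and work on an $I$-slice.
By correctness and $\Al(m,\{k,l\})$, every $X_\kappa$ induces the same partition as $X_{[1:N]}$.
By $\Ind(m,I)$, $\Ind(m,I-k)$, $\Ind(m,I-l)$ and Lemma~\ref{lem:nu}(a), the product $\prod_{j\in\kappa}\nu_{X_j}$ is therefore the same for all $\kappa$.
As $S<N$, we can compare two sets $\kappa$ that differ by exchanging any two given servers.
The common factors are positive and cancel, so all $\nu_{X_j}$ coincide.
As $S\ge2$, Lemma~\ref{lem:nu}(a) shows that they are identically $1$.

Suppose that $T\ge2$, and work on a $\{k,l\}$-slice.
By $\Al(m,\{k,l\})$, all $X_{\cT}$ induce the same partition.
By Lemma~\ref{lem:gap}(b) for $\{k,l\}$, $\{k\}$ and $\{l\}$, and by Lemma~\ref{lem:nu}(a), the product $\prod_{j\in\cT}\nu_{X_j}$ is the same for all $\cT$.
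As $2\le T<N$, the same cancellation gives $\nu_{X_j}\equiv1$.
Thus every pair in $I$ is flat, and Lemma~\ref{lem:step} shows that $I$ is flat.
\end{proof}

For decomposable schemes, a direct argument works for all $T$ and $\mu$.

\begin{lemma}[Independence in Decomposable Schemes]\label{lem:dec}
In a decomposable scheme, if $\Ind(m,I)$ holds for all $I\ni m$ with $|I|\le2$, then it holds for all $I\ni m$.
\end{lemma}
\begin{proof}
Fix an $m$-query, a set $\kappa$, and a character $\chi_j$ of the response group of each $j\in\kappa$. Put
\[
f_k=\mathbb E\prod_{j\in\kappa}\chi_j(\varphi_{j,k}(W_k)),\qquad g_k=\prod_{j\in\kappa}\mathbb E\,\chi_j(\varphi_{j,k}(W_k)).
\]
Independence on an $I$-slice is equivalent to $\prod_{k\in I}f_k=\prod_{k\in I}g_k$ for all choices of characters.
The hypothesis gives $f_m=g_m$ and $f_mf_k=f_mg_k$ for all $k\ne m$.
If $f_m=0$, both products vanish. Otherwise they agree factor by factor.
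\end{proof}

\subsection{Conditions for Capacity}
\begin{theorem}[Three-Message Theorem]\label{thm:three}
Suppose that $T\ge2$, or $\mu\ge1$, or the scheme is decomposable.
Then the scheme achieves capacity if and only if every set of three messages is tight.
\end{theorem}
\begin{proof}
Necessity is Lemma~\ref{lem:gap}(a).
For sufficiency, we show by induction that every $I$ with $|I|\ge3$ is tight, and also flat if the servers are adversarial.
The case $|I|=3$ is the hypothesis together with Lemma~\ref{lem:base}.

Let $|I|\ge4$. For each $m\in I$, the set $I-m$ is tight, so Lemma~\ref{lem:path}(b) gives $\Al(m,I-m)$.
If the servers are adversarial, Lemma~\ref{lem:step} completes the step.
If the scheme is decomposable, Lemma~\ref{lem:dec} gives $\Ind(m,I)$, and Lemma~\ref{lem:gap}(c) completes it.
\end{proof}

For linear schemes, the resulting rank conditions use the columns of at most two messages.

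\begin{corollary}[Rank Conditions]\label{cor:rank}
A linear scheme achieves capacity if and only if, for all distinct $m,k,l$, every $m$-query, and all $\kappa$ and $\cT$,
\begin{align}
\rank Q_\kappa[I]&=\sum_{j\in\kappa}\rank Q_j[I]\qquad\text{for } I=\{m\}\text{ and } I=\{m,k\},\label{eq:new1}\\
\rank Q_{[1:N]}[\{k,l\}]&=\rank Q_{\cT}[\{k,l\}].\label{eq:new2}
\end{align}
\end{corollary}
\begin{proof}
Necessity is Lemma~\ref{lem:gap}(a).
Conversely, \eqref{eq:new1} and Lemma~\ref{lem:dec} give every $\Ind(m,I)$, and \eqref{eq:new2} gives $\Al(m,J)$ for $|J|\le2$.
Three applications of Lemma~\ref{lem:gap}(c), starting from $\emptyset$, show that every triple is tight.
\end{proof}

\subsection{Conditions for Approaching Capacity}
We now bound the gap of a linear scheme without assuming that any set is tight.
The first inequality below is a multi-server form of Ingleton's inequality \cite{Ing}.

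\begin{lemma}[Rank Defects]\label{lem:defect}
In a linear scheme, for $m\in I$, $m\notin J$ and $|I|,|J|\ge2$,
\begin{align}
\tau_m(I)&\le\sum_{k\in I-m}\Delta(\{m,k\}),\label{eq:tau}\\
\alpha_m(J)&\le\sum_{\{k,l\}\subseteq J}\bigl(\Delta(\{m,k,l\})+\Delta(\{k,l\})\bigr),\label{eq:alpha}
\end{align}
where the last sum is over two-element subsets.
\end{lemma}
\begin{proof}
Fix an $m$-query and $\kappa$.
Let $C(I)$ be the column space of $Q_\kappa[I]$, and let $\hat C(I)\supseteq C(I)$ be the direct sum of the column spaces of the $Q_j[I]$, $j\in\kappa$.
Then $\tau_m(I)$ is the average of $\dim(\hat C(I)/C(I))$.
Each of the two spaces is the sum, over $k\in I-m$, of the corresponding spaces for $\{m,k\}$.
Hence $\tau_m(I)\le\sum_k\tau_m(\{m,k\})$, and \eqref{eq:low} gives \eqref{eq:tau}.

For a query and a set $\cT$, let $Z(J)$ be the space of databases supported on $J$ that $Q_{\cT}$ maps to zero.
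Let $Z_2(J)$ be the sum of the spaces $Z(J')$ with $J'\subseteq J$ and $|J'|\le2$.
Let $\eta(J)$ be the average of $\dim(Z(J)/Z_2(J))$ over the query and $\cT$. By privacy, it does not depend on the desired index.
For $\kappa\supset\cT$,
\begin{equation}\label{eq:ker}
\rank Q_\kappa[J]-\rank Q_{\cT}[J]=\dim Q_\kappa Z(J).
\end{equation}
Therefore $\alpha_m(J)\le\sum_{\{k,l\}\subseteq J}\alpha_m(\{k,l\})+\eta(J)$, and $\alpha_m(\{k,l\})\le\Delta(\{m,k,l\})$ by \eqref{eq:low}.

To bound $\eta(J)$, take $k\in J$ and a $k$-query.
Put $Q'=Q_{\kappa\setminus\cT}$ and $V=\sum_{l\in J-k}Z(\{k,l\})$.
Correctness gives $Z(J)\cap\ker Q'\subseteq Z(J-k)$.
Also, $Q'Z(J)$ lies in the sum of the column spaces of the matrices $Q'[\{k,l\}]$. Hence
\[
\dim\frac{Z(J)}{V+Z(J-k)}\le\dim\frac{Q'Z(J)}{Q'V}\le\sum_{l\in J-k}\bigl(\rank Q'[\{k,l\}]-\dim Q'Z(\{k,l\})\bigr).
\]
By \eqref{eq:ker}, the term for $l$ equals
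$\rank Q'[\{k,l\}]+\rank Q_{\cT}[\{k,l\}]-\rank Q_\kappa[\{k,l\}]$.
Its average is at most $\tau_k(\{k,l\})\le\Delta(\{k,l\})$.
Since $Z_2(J)=V+Z_2(J-k)$, we obtain
\[
\eta(J)\le\eta(J-k)+\sum_{l\in J-k}\Delta(\{k,l\}).
\]
As $\eta$ vanishes on singletons, induction gives $\eta(J)\le\sum_{\{k,l\}\subseteq J}\Delta(\{k,l\})$, which proves \eqref{eq:alpha}.
\end{proof}

\begin{theorem}[Stability for Linear Schemes]\label{thm:stable}
Every linear scheme satisfies
\[
\Delta([1:M])\le S^5\sum_{2\le k<l\le M}\Delta(\{1,k,l\}).
\]
In particular, it achieves capacity as soon as the $\binom{M-1}2$ triples containing the first message are tight.
\end{theorem}
\begin{proof}
Let $\delta$ be the sum on the right. By \eqref{eq:low},
\begin{equation}\label{eq:small}
\sum_{2\le k<l}\Delta(\{k,l\})\le c\delta,\qquad \sum_{k\ge2}\Delta(\{1,k\})\le2c\delta,\qquad \Delta(\{M\})\le c^2\delta.
\end{equation}
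Put $J_i=[i:M]$ and $I_i=J_i\cup\{1\}$ for $2\le i\le M+1$, where $J_{M+1}=\emptyset$.
Iterating \eqref{eq:id} and dropping $\sigma$ gives
\[
\Delta(J_2)\le\sum_{i=2}^M\rho^{i-2}\bigl(\tau_i(J_i)+\alpha_i(J_{i+1})\bigr).
\]
On the other hand, \eqref{eq:id} and \eqref{eq:sig} give, for $2\le i\le M$ and any $k\in I_{i+1}$,
\[
\Delta(I_i)-\tau_i(I_i)\ge\alpha_i(I_{i+1})+\rho\bigl(\Delta(I_{i+1})-\tau_k(I_{i+1})\bigr).
\]
Iterate this with $k=i+1$, and with $k=1$ in the last step. The result is
$\Delta([1:M])\ge\sum_{i=2}^M\rho^{i-2}\alpha_i(I_{i+1})$.
Since $\alpha_i(J_{i+1})\le\alpha_i(I_{i+1})$, we conclude from \eqref{eq:tau} and \eqref{eq:small} that
\[
\Delta(J_2)\le\Delta([1:M])+\sum_{i=2}^M\tau_i(J_i)\le\Delta([1:M])+(c+c^2)\delta.
\]
Finally, \eqref{eq:id} with $m=1$, Lemma~\ref{lem:defect} and \eqref{eq:small} give
\[
\Delta([1:M])\le2c\delta+(1+c)\delta+\rho\Delta(J_2)\le(c+2)^2\delta+\rho\Delta([1:M]).
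\]
The theorem follows from $c+2\le S^2$ and $1-\rho\ge1/S$.
\end{proof}

\section{Limits of the Conditions}\label{sec:limits}
All results in this section hold for every $M\ge3$, $1\le T<S$ and $\mu\ge0$.

\subsection{Schemes with Prescribed Numbers of Sums}
In the next lemma, $a(R)$ is the number of sums over the message set $R$ that each server returns.

\begin{lemma}[Construction from Matchings]\label{lem:build}
Let $a(R)$, $R\subseteq[1:M]$, be nonnegative integers with $\sum_{R\ni k}a(R)=r>0$ for all $k$.
For distinct $m,k$, take as \emph{sources} $Sa(R)$ copies of each $R$ with $k\in R$ and $m\notin R$.
Take as \emph{targets} $Ta(R')$ copies of each $R'$ with $k\in R'$.
Suppose that, for all distinct $m,k$, some bijection sends each source to a target containing it.
Then over every sufficiently large finite field there is a linear scheme with
\[
L_w=Sr,\qquad D(I)=S\sum_{R\cap I\ne\emptyset}a(R)\quad\text{for all } I.
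\]
\end{lemma}
\begin{proof}
Fix the desired index $m$. For $k\ne m$, the number of sources is $Tr\le L_w$.
So we can choose disjoint blocks $W_{k,R}$ of $Sa(R)$ coordinates of $W_k$, one for each $R$ with $k\in R$ and $m\notin R$.
Put $Y_R=\sum_{k\in R}W_{k,R}$.
For each nonempty $R'$, server $j$ returns the $a(R')$ symbols
\[
X_{j,R'}=E_{j,R'}W_m+\sum_{\emptyset\ne R\subseteq R'-m}G_{j,R',R}\,Y_R,
\]
where $E_{j,R'}=0$ if $m\notin R'$.
Treat all other entries of the matrices $E$ and $G$ as distinct indeterminates.
We require the following square matrices to be nonsingular.
\begin{enumerate}
\item[(i)] For each $\kappa$ and each nonempty $R\not\ni m$, the stack of the $G_{j,R,R}$ with $j\in\kappa$.
\item[(ii)] For each $\kappa$, the stack of the $E_{j,R'}$ with $j\in\kappa$ and $R'\ni m$.
\item[(iii)] For each $\cT$ and $k\ne m$, the $Tr\times Tr$ matrix of coefficients of the blocks $W_{k,R}$ in the $X_{j,R'}$ with $j\in\cT$ and $R'\ni k$.
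\end{enumerate}
The matrices in (i) and (ii) consist of distinct indeterminates.
In (iii), the rows are the targets and the columns are the sources.
An entry is its own indeterminate if $R\subseteq R'$, and is zero otherwise.
The bijection thus gives a monomial of the determinant that cannot cancel.
All the determinants are nonzero polynomials, so over a large field one assignment makes them all nonzero.
Fix such an assignment. The user then replaces each $W_k$ by $\Gamma_kW_k$, where the $\Gamma_k$ are independent uniform invertible matrices, and sends each server its resulting coefficient matrix.

By (i), any $S$ servers determine all $Y_R$, in order of increasing $|R|$. By (ii), they then determine $W_m$. This is correctness.

In $Q_{\cT}[k]$, the rows with $k\notin R'$ are zero.
The other $Tr$ rows are linearly independent, by (iii) if $k\ne m$ and by (ii) if $k=m$.
Because of $\Gamma_k$, they form a uniform linearly independent tuple, independently for different $k$.
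This law does not depend on $m$, which is privacy.

Finally, consider a linear relation among the rows of $Q_j[I]$.
Its restriction to a message $k\in I$ shows that every row with $k\in R'$ has coefficient zero.
So the rows with $R'\cap I\ne\emptyset$ are independent and the rest are zero, which gives $D(I)$.
\end{proof}

\subsection{Conditions on Two Messages}
\begin{theorem}[Worst Scheme with Tight Pairs]\label{thm:pairs}
If all pairs are tight, then $D([1:M])\le L_w(1+(M-1)\rho)$.
Equality holds for some linear scheme whose pairs are all tight.
Thus the least rate of a scheme with tight pairs is exactly
\[
\frac{S}{S+2B}\cdot\frac1{1+(M-1)T/S}.
\]
\end{theorem}
\begin{proof}
For a fixed query, $H(X_j\mid W_{\bar I})=H(X_j,W_{\bar I})-|\bar I|L_w$ is submodular in $I$. Hence so is $D$, and
\[
D([1:M])\le D(\{1\})+\sum_{k\ge2}\bigl(D(\{1,k\})-D(\{1\})\bigr)=L_w+(M-1)\rho L_w.
\]
For equality, take $a(\{k\})=T$ for all $k$, $a([1:M])=S-T$, and $a(R)=0$ otherwise. Then $r=S$.
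The sources are $ST$ copies of $\{k\}$, and there are $ST$ targets, all containing $k$. So any bijection works.
Lemma~\ref{lem:build} gives $L_w=S^2$ and, for nonempty $I$,
\[
D(I)=S(T|I|+S-T)=L_w\bigl(1+(|I|-1)\rho\bigr).\qedhere
\]
\end{proof}

\subsection{Conditions on Fewer Triples}
\begin{theorem}[Schemes from Three-Part Partitions]\label{thm:parts}
Let $P_1,P_2,P_3$ partition $[1:M]$ into nonempty parts.
Over every sufficiently large finite field there is a linear scheme with $L_w=S^{2M}(S-T)$ and
\[
\Delta(I)=S^{M+1}\prod_{i=1}^3\bigl(1-\rho^{|I\cap P_i|}\bigr)\qquad\text{for all } I.
\]
Its tight sets are exactly those that miss one of the parts.
\end{theorem}
\begin{proof}
Put $\pi_i(R)=(1-\rho)^{|R\cap P_i|}\rho^{|P_i\setminus R|}$ and $\psi_i(R)=\pi_i(R)-\mathbf 1\{R\cap P_i=\emptyset\}$. Define
\begin{equation}\label{eq:a}
a(R)=S^{2M}\prod_{i=1}^3\pi_i(R)+S^M\prod_{i=1}^3\psi_i(R).
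\end{equation}
Both terms are integers. The first is at least $S^M$, and $|\psi_i|\le1$, so $a(R)\ge0$.
The sum of $a(R)$ over the sets disjoint from $I$ is $S^{2M}\rho^{|I|}+S^M\prod_i(\rho^{|I\cap P_i|}-1)$.
Subtracting this from its value at $I=\emptyset$ gives
\begin{equation}\label{eq:count}
\sum_{R\cap I\ne\emptyset}a(R)=S^{2M}\bigl(1-\rho^{|I|}\bigr)+S^M\prod_{i=1}^3\bigl(1-\rho^{|I\cap P_i|}\bigr).
\end{equation}
In particular, $r=S^{2M}(1-\rho)$ for every message.
The theorem follows from \eqref{eq:count} and Lemma~\ref{lem:build} once we find the bijections.

Fix distinct $m,k$, and assume by symmetry that $m\in P_1$.
For each $R$ with $k\in R$ and $m\notin R$, match as many sources $R$ as possible to the targets $R$ and $R+m$.
The number of these targets minus the number of these sources is
\[
f(R)=Ta(R+m)-(S-T)a(R)=S^M(S-T)\,\mathbf 1\{R\cap P_1=\emptyset\}\,\psi_2(R)\psi_3(R),
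\]
where we used $T\pi_1(R+m)=(S-T)\pi_1(R)$.
If $k\in P_1$, then $f(R)=0$ for all these $R$, and the matching is complete.

Otherwise assume by symmetry that $k\in P_2$, so that $\psi_2(R)=\pi_2(R)>0$.
Then $f(R)\ne0$ only for $R=R_2\cup R_3$ with $k\in R_2\subseteq P_2$ and $R_3\subseteq P_3$.
Fix $R_2$. The value $f(R_2\cup R_3)$ is negative for $R_3=\emptyset$ and positive otherwise, and its sum over $R_3$ is zero.
So the unmatched sources $R_2$ are exactly as many as the unmatched targets $R_2\cup R_3$ and $(R_2\cup R_3)+m$ with $R_3\neq\emptyset$.
All these targets contain $R_2$, which completes the bijection.
\end{proof}

Say that a family $\mathcal H$ of message sets \emph{certifies capacity} if every linear scheme, over any finite field, in which the members of $\mathcal H$ are tight achieves capacity.

\begin{corollary}[Lower Bounds]\label{cor:lower}
\leavevmode
\begin{enumerate}
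\item[(a)] A family of sets of size at most three that certifies capacity contains at least $M(M-2)/3$ triples.
\item[(b)] Some linear scheme has $\Delta([1:M])\ge\frac13\binom M2\max_{|I|=3}\Delta(I)>0$.
\end{enumerate}
\end{corollary}
\begin{proof}
(a) For each $m$, form the graph on $[1:M]-m$ in which $k$ and $l$ are adjacent if $\{m,k,l\}\in\mathcal H$.
Suppose that it is disconnected. Take $P_1=\{m\}$, let $P_2$ be a component, and let $P_3$ be the rest.
In the scheme of Theorem~\ref{thm:parts}, all members of $\mathcal H$ are then tight but $[1:M]$ is not, a contradiction.
So each of the $M$ graphs has at least $M-2$ edges. Each triple accounts for three edges in total.

(b) For each pair $\{k,l\}$, take the scheme with parts $\{k\}$, $\{l\}$ and the rest, over a common field.
Run these $\binom M2$ schemes independently on disjoint segments of the messages, so that their gaps add.
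Every triple has gap $3S^{M+1}(1-\rho)^3$.
The full set has gap $\binom M2S^{M+1}(1-\rho)^2(1-\rho^{M-2})$, and $1-\rho^{M-2}\ge1-\rho$.
\end{proof}

\subsection{Summary}
Table~\ref{tab} compares the conditions with the constructions.
Its first row concerns the schemes covered by Theorem~\ref{thm:three}, and the other rows concern linear schemes.

\begin{table}[ht]
\centering
\caption{Bounds on local conditions for capacity}\label{tab}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}
\hline
Quantity & Lower bound & Upper bound\\\hline
Size of the sets whose tightness implies capacity & $3$ & $3$\\\hline
Least number of triples that certify capacity & $M(M-2)/3$ & $\binom{M-1}2$\\\hline
Worst ratio of $\Delta([1:M])$ to $\max_{|I|=3}\Delta(I)$ & $\frac13\binom M2$ & $S^5\binom{M-1}2$\\\hline
\end{tabular}
\end{table}

\section{Confirmation}\label{sec:confirmation}
\subsection{Known Schemes}
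The numbers of sums in the scheme of Sun and Jafar \cite{SJ18} are proportional to the first term of \eqref{eq:a}.
With that term alone, the computation in \eqref{eq:count} gives $\Delta(I)=0$ for every $I$, in agreement with their observation.

Next consider the scheme of Wang and Skoglund \cite{WS}, in the form examined in \cite{MM}.
It has $L_w=S-T$ and $|\mathbb F|\ge S$, and each $Q_j[m]$ is a single uniform row.
Hence $\Delta(\{m\})=T-S|\mathbb F|^{-(S-T)}$, which is positive for $T\ge2$.
In that case \eqref{eq:new1} already fails on one message.

\subsection{A Failure That Needs Three Messages}
Take $S=2$, $T=1$, $\mu=0$ and $M=3$ in Theorem~\ref{thm:pairs}.
Write $x_i,y_i,z_i$, $i\in[1:4]$, for the scrambled symbols of the three messages, the first being desired.
One valid choice of responses is
\[
X_1=(x_1,\ y_1,\ z_1,\ x_3+y_2+z_2),\qquad X_2=(x_2,\ y_2,\ z_2,\ x_4+y_1+z_1).
\]
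Each server has rank $3$ on any two messages, so every pair attains the two-message capacity $4/6$.
On the two undesired messages, however, the servers jointly have rank $4$, so \eqref{eq:new2} fails.
Accordingly, the rate is $4/8$, while the capacity is $4/7$.

\section{Conclusion}
With adversarial servers, a correct and private PIR scheme achieves capacity exactly when its three-message restrictions do, whether or not it is linear.
Pairs cannot replace triples. For linear schemes, $\Theta(M^2)$ triples are necessary and sufficient.
Two questions are not settled here.
One is whether Theorem~\ref{thm:three} holds for non-decomposable schemes when $T=1$ and $\mu=0$.
The other is the exact least number of triples that certify capacity, which lies between $M(M-2)/3$ and $\binom{M-1}2$.

\end{document}
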